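# How Stealthy Is Stealthily Biased Sampling? Tight Bounds on the Detector's Advantage

Claude

*Autonomous unpublished manuscript*

## Abstract

An unfair decision-maker can try to pass an audit by publishing a carefully chosen subsample. Fukuchi, Hara, and Maehara proposed choosing it by minimizing a Wasserstein distance, and stated a bound on the advantage of a detector who applies the Kolmogorov–Smirnov test. We determine the exact order of this advantage in the worst case. For $K$ samples, a bounded density, and Wasserstein distance $W$, it is $\min\{1,\sqrt W+(KW)^{3/2}\}$. We prove matching upper and lower bounds for every flatness exponent and every cost $|x-x'|^q$ with $q\ge1$. The earlier bound is false as stated, and our result both corrects and sharpens it. We then identify, up to its endpoints, the range of positive rates that can be faked when a constant fraction of the data is published.

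## 1 Introduction

**Background.** A fairness audit often relies on data supplied by the audited party. Fukuchi, Hara, and Maehara [6] showed how that party can exploit this. Their *stealthily biased sampling* replaces the data distribution $\nu$ by a distribution $\mu$ that has prescribed decision rates and is as close as possible to $\nu$ in Wasserstein distance. The method has since been adapted to SHAP explanations [9], accelerated [15], and complemented by entropic and transport projections [10]. These studies evaluate detection experimentally.

**Known Guarantees.** The main theorem of [6] concerns a *detector* who knows $\nu$ and applies the Kolmogorov–Smirnov (KS) test to $K$ samples. Suppose that every ball of radius $\epsilon$ has $\nu$-mass at most $(\epsilon/C)^s$. For thresholds $\tau\ge (C/K)^{1/s}/2$, the theorem asserts that the detector's advantage is at most
$$
(K/C)^{1/s}\,W(\mu^K,\nu^K)+4K!\left(\frac{1+\mathrm{TV}}{K}\right)^K. \tag{1.1}
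$$
Here $W(\mu^K,\nu^K)$ uses the cost $\min_i|x_i-x_i'|$, and $\mathrm{TV}\le1$ measures the change in the class proportions. We know of no later work that revisits this bound.

Another route is to bound the Kolmogorov distance by the Wasserstein distance; see [7, 12] for recent inequalities of this kind. For a bounded density, this route and anti-concentration of the KS statistic give an advantage of $O(\sqrt{KW})$. However, it allows the largest distortion to occur at all locations at once, which the transport budget does not permit. This leaves the following problem.

**Problem 1 (Worst-case stealthiness, informal).** Given the sample size and the transport cost, how large can the advantage of the KS detector be?

**Our Contributions.** First, we prove an upper bound that holds for every sample size, every threshold, and every $\mu$ (Theorem 3). It also covers empirical distributions and the squared cost. Both are used by the implementation in [6], and neither is covered by (1.1). (Section 3)

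Second, we show that under the flatness assumption of [6] the bound is attained up to a constant factor, at every fixed significance level and for every transport budget (Theorem 4). This solves Problem 1. We also show that (1.1) is false, even after natural changes to its cost function. (Section 3)

Finally, we analyze the algorithm on a random dataset, with no assumption on the transport cost it achieves (Theorem 5). If the target rate lies inside an explicit interval, the advantage vanishes. If it lies outside, the KS test detects every admissible reweighting. (Section 4)

## 2 Preliminaries

**Wasserstein Distance.** Let $F_\mu$ and $F_\mu^{-1}$ be the distribution and quantile functions of a probability measure $\mu$ on $\mathbb R$. For $q\ge1$, the optimal transport cost is
$$
W_q(\mu,\nu)=\inf_{X\sim\mu,\;X'\sim\nu}\mathbb E|X-X'|^q=\int_0^1|F_\mu^{-1}(u)-F_\nu^{-1}(u)|^q\,du .
$$
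We do not take a $q$-th root.

**Advantage.** Let $F_K$ be the empirical distribution function of $K$ samples, and let $\mathrm{KS}=\sup_x|F_K(x)-F_\nu(x)|$. A fair coin decides whether the samples come from $\mu^K$ or $\nu^K$. The detector guesses $\mu^K$ when $\mathrm{KS}>\tau$. As in [6], the advantage is the distance of the success probability from $1/2$:
$$
\mathrm{Adv}_\tau(\mu,\nu)=\tfrac12\left|\mu^K(\mathrm{KS}>\tau)-\nu^K(\mathrm{KS}>\tau)\right|.
$$

**Probabilistic Tools.** We write $A\lesssim B$ for $A=O(B)$. Besides standard limit theorems and concentration inequalities, we use the following results.

- *Ford's estimate* [5, Theorem 1]. Let $V_1\le\dots\le V_n$ be uniform order statistics on $[0,1]$. Uniformly in $n\ge1$ and $u,v>0$ with $u'=u+v-n>0$,
$$
\mathbb P\left(V_j\ge \frac{j-u}{v}\text{ for all }j\right)=1-e^{-2uu'/n}+O\left(\frac{u+u'}{n}\right).
$$
In particular, this probability is $O(uu'/n)$ when $u,u'\ge1$.
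- *Harris's inequality* [8]. An increasing event and a decreasing event in independent real random variables are nonpositively correlated.
- *Log-concavity.* Marginals of log-concave functions are log-concave [13]. A real random variable $X$ with a log-concave density satisfies $\mathbb EX^4\lesssim(\mathbb EX^2)^2$ [2].

## 3 Stealthiness against the Kolmogorov–Smirnov Test

We relax the flatness assumption of [6] so that it allows atoms.

**Assumption 2.** There are $s\in(0,1]$, $C>0$, and $\gamma\ge0$ such that $\nu([x-\epsilon,x+\epsilon])\le\gamma+(\epsilon/C)^s$ for all $x\in\mathbb R$ and $\epsilon>0$.

The assumption of [6] is the case $\gamma=0$, in which $s>1$ is impossible on the line. For $p\ge1$ and $w\ge0$, define
$$
\Psi_p(K,w)=K^{-1/(p+1)}\xi+\xi^{\theta},\qquad 
\xi=\sqrt K\,w^{1/(p+1)},\qquad 
\theta=\begin{cases}3,&p\le2,\\ \frac{p+1}{p-1},&p>2.\end{cases}
$$

**Theorem 3 (Upper bound).** There is an absolute constant $c$ with the following property. Let $\nu$ satisfy Assumption 2, let $q\ge1$, and let $\mu$ be any distribution with $W_q(\mu,\nu)\le(2C)^qw$. Then, for all $K\ge1$ and $\tau>0$,
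$$
\mathrm{Adv}_\tau(\mu,\nu)\le c\left(\Psi_{q/s}(K,w)+\sqrt K\,\gamma\right).
$$

A test with a fixed significance level has a threshold of order $K^{-1/2}$. For $\gamma=0$, the bound is tight at every such threshold.

**Theorem 4 (Lower bound).** For $0<\lambda_0\le\lambda_1$ there are $c_1>0$ and $K_0$ with the following property. Let $K\ge K_0$, $\sqrt K\tau\in[\lambda_0,\lambda_1]$, $s\in(0,1]$, $q\ge1$, and $C,w>0$. Then there are $\nu$ satisfying Assumption 2 with $\gamma=0$ and $\mu$ with $W_q(\mu,\nu)\le(2C)^qw$ such that
$$
\mathrm{Adv}_\tau(\mu,\nu)\ge c_1\min\{1,\Psi_{q/s}(K,w)\}.
$$
If $s=1$, one can take $\nu$ uniform on $[0,2C]$. Moreover, for some finite set $Y$, the measure $\mu$ minimizes $W_q(\cdot,\nu)$ among all distributions that give $Y$ the mass $\mu(Y)$.

The last statement says that $\mu$ solves the stealthily biased sampling problem for the decision rule $\mathbb I(x\in Y)$. The proofs are in Appendices A and B.

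For a bounded density we have $s=1$. The exact orders for the linear and the squared cost, truncated at 1, are therefore
$$
\Psi_1=\sqrt w+(Kw)^{3/2},\qquad \Psi_2=K^{1/6}w^{1/3}+K^{3/2}w .
$$
The two terms have different sources. The test compares the order statistics with $2K$ fixed cutoffs, and the first term comes from moving a little mass across many of them. The second comes from fewer, wider distortions. A distortion of mass $\delta$ matters only if the empirical process comes within about $\delta$ of the threshold at that location, which has probability of order $(\sqrt K\delta)^3$. This exponent reflects the known three-dimensional Bessel behavior of Brownian motion near its extremum [1]. Perturbations of a boundary measured in the supremum norm instead lead to linear bounds, as in [3].

**Comparison with the Earlier Bound.** Let $\nu$ be uniform on $[0,1]$, let the decision be $\mathbb I(x\ge1/2)$, and ask for a positive rate of $0.6$. The optimal $\mu$ moves the mass of $[0.4,0.5)$ to the point $0.5$. Coupling the coordinates independently gives $W(\mu^K,\nu^K)\le10^{-K}$, so (1.1) tends to zero. Yet $\sup|F_\mu-F_\nu|=0.1$, so $\mathrm{Adv}_{0.05}(\mu,\nu)\to1/2$. Thus (1.1) is false.

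One might replace $W(\mu^K,\nu^K)$ by $W_1(\mu,\nu)$, or replace the minimum in the cost by a maximum or a sum. Each resulting quantity is at most $KW_1(\mu,\nu)$. For $s=q=1$, $C=1/2$, and $w=K^{-5}$, each modified bound is then $O(K^{-3})$. Theorem 4 gives an advantage of order $K^{-5/2}$, so these versions fail too.

For $s=1$, the version with $W_1(\mu,\nu)$ has leading term of order $Kw$. Theorem 3 establishes this order for $K^{-2}\le w\le K^{-1}$ and improves on it inside that range. At $w=K^{-3/2}$, for example, the route through the Kolmogorov distance gives $K^{-1/4}$, the modified (1.1) gives $K^{-1/2}$, and the true order is $K^{-3/4}$.

## 4 Which Rates Can Be Faked

We treat one sensitive group at a time. Let $(x_1,y_1),\dots,(x_N,y_N)$ be independent draws from a distribution $P$ on $[0,1]\times\{0,1\}$. We assume that $x$ has a bounded density. The decision rule $\eta(x)=\mathbb P(y=1\mid x)$ can be any measurable function. Let $\nu$ be the empirical distribution of the $x_i$, and let $K=\lfloor\beta N\rfloor$ for a fixed $\beta\in(0,1)$.

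Fix a target rate $\alpha$. We call a probability measure $\mu=\sum_i\mu_i\delta_{x_i}$ *admissible* if $\mu_i\le1/K$ for all $i$ and $\sum_{i:y_i=1}\mu_i=\alpha$. These are the constraints of the flow network in [6], normalized to total mass one. Define
$$
\alpha_-=1-\mathbb E\min\left\{1,\frac{1-\eta(x)}{\beta}\right\},\qquad 
\alpha_+=\mathbb E\min\left\{1,\frac{\eta(x)}{\beta}\right\}.
$$

**Theorem 5.** The following hold as $N\to\infty$, with constants depending on $P$, $\alpha$, and $\beta$.

1. Let $\alpha\in(\alpha_-,\alpha_+)$. With probability $1-O(N^{-3})$, admissible measures exist, and every admissible minimizer $\mu$ of $W_2(\mu,\nu)$ satisfies
$$\sup_{\tau>0}\mathrm{Adv}_\tau(\mu,\nu)=O\left(\log N/\sqrt N\right).$$
2. Let $\alpha\notin[\alpha_-,\alpha_+]$. There is a fixed $\tau>0$ such that, with probability $1-e^{-\Omega(N)}$, every admissible $\mu$ satisfies $\mathrm{Adv}_\tau(\mu,\nu)\ge\frac12-e^{-\Omega(N)}$.
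3. Let $\alpha\in(\alpha_-,\alpha_+)$. There is a rule $\eta'$ with $\mathbb E\eta'(x)=\alpha$ that a decision-maker who knows $P$ can imitate by publishing $K$ distinct records. Specifically, every detector has advantage $e^{-\Omega(N)}$ in distinguishing them from a uniformly chosen $K$-subset of a dataset decided by $\eta'$. This holds even if the detector sees all $N$ features as well as the published decisions.

The proof is in Appendix C. Part 1 follows from Theorem 3. Part 3 uses classical rejection sampling [14], and makes rigorous the suggestion in the appendix of [6] that stochastic decisions help the attacker.

**Example 6 (Loan check).** In the synthetic experiment of [6], the income $x$ is uniform on $[0,1]$, there are two groups $g\in\{0,1\}$, and $\beta=0.2$. Demographic parity requires a common target $\alpha$.

For the stochastic rule $\eta=\min\{1,x+0.2g\}$, the two intervals are $(0.1,0.9)$ and $(0.3,1)$. Hence parity can be faked at every $\alpha\in(0.3,0.9)$. This is close to the range from $0.25$ to $0.95$ observed in [6] with $K=200$ and a two-sample test.

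For the deterministic rule $\mathbb I(x+0.2g>0.5)$, the intervals collapse to the points $0.5$ and $0.7$. For large $N$, every common target is therefore detected in at least one group, although the attack succeeded at the sample size used in [6].

## 5 Conclusion

We determined, up to constant factors, how much stealthiness a Wasserstein budget guarantees against the KS test. We also located the boundary between the rates that can and cannot be faked when a constant fraction of the data is published.

Theorems 3 and 4 use the model of [6], with a one-sample test and independent draws. The corresponding exact orders for two-sample tests and for sampling without replacement are not addressed here. Recent work studies audits that resist manipulation of the model's outputs [4]. Theorem 5 suggests a simple defense against manipulation of the sample: requiring a larger fraction $\beta$ narrows the range of rates that can be faked.

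# Appendix

## A Proof of Theorem 3

All implicit constants in this section are absolute. Let $U_1<\dots<U_K$ be uniform order statistics, with $U_0=0$ and $U_{K+1}=1$. Put
$$
L_i=\frac iK-U_i,\qquad L_i'=U_i-\frac{i-1}K,\qquad S=\max_{1\le i\le K}\max\{L_i,L_i'\}.
$$
Let $a_i=i/K-\tau$ and $b_i=(i-1)/K+\tau$. Then $S\le\tau$ if and only if the *constraints* $a_i\le U_i\le b_i$ all hold. The reflection $U_i\mapsto1-U_{K+1-i}$ preserves the joint law and exchanges $L_i$ with $L'_{K+1-i}$.

### A.1 Order Statistics near the Threshold

For $t>0$, let $R_j=KU_j-j+t$. Then $R_0=t$ and $R_{K+1}=t-1$. Moreover, $S\le t/K$ if and only if $0\le R_j\le2t-1$ for $1\le j\le K$.

For $0\le k<l\le K+1$ and any level $h$, on the event $R_k,R_l\ge h-1$ we have
$$
\mathbb P(R_j\ge h\text{ for }k<j<l\mid R_k,R_l)\lesssim\frac{(R_k-h+2)(R_l-h+2)}{l-k}. \tag{A.1}
$$
This is trivial if $l=k+1$. Otherwise, lower the level to $h-2$ and apply Ford's estimate with $n=l-k-1$, $u=R_k-h+2$, and $v=K(U_l-U_k)$, so that $u'=R_l-h+3$. By reflection, if $R_k,R_l\le h+1$, the probability of staying at or below $h$ obeys the same bound with numerator $(h-R_k+2)(h-R_l+2)$.

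Let $\phi_i$ be the density of $KU_i$, and let $n_i=\min\{i,K+1-i\}$. We claim that
$$
\phi_i(v)\le128\,n_i/t^3\qquad\text{whenever }v\le i-t/2. \tag{A.2}
$$
On $[0,K]$ we have $\phi_i(v)=\mathbb P(\mathrm{Bin}(K-1,v/K)=i-1)\le1$, which settles the case $t<4$. For $t\ge4$, note that $\phi_i$ is nondecreasing up to $i-1$ and that $\mathbb E(KU_i-i)^2\le2n_i$. Hence $\phi_i(v)\,t/4\le\mathbb P(KU_i\le i-t/4)\le32n_i/t^2$.

**Lemma 7.** For every index $i$, every interval $I$, and all $\tau,r>0$, the following hold.

(a) $\mathbb P(S=L_i,\ S\in I)\lesssim|I|/\sqrt K$, and likewise for $L_i'$. Consequently, $\mathbb P(S\in I)\lesssim\sqrt K|I|$.

(b) $\mathbb P(S\le\tau,\ L_i\ge\tau-r)\lesssim r/\sqrt K+(\sqrt Kr)^3$.

*Proof.* We first show that, for $t>0$ and $0\le z\le t/2$,
$$
\phi_i(i-t+z)\;\mathbb P(S\le t/K\mid R_i=z)\lesssim(1+z)^2K^{-3/2}. \tag{A.3}
$$
We may assume $t\ge1/2$, because the event is otherwise empty. Given $R_i$, the index segments $[0,i]$ and $[i,K+1]$ are independent. One has length $n_i$, and the other has length at least $K/2$.

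By (A.1), the short segment stays nonnegative with probability $O((1+z)t/n_i)$. The long segment stays nonnegative with probability $O((1+z)t/K)$. It stays at or below $2t-1$ with probability $O(\min\{1,t^2/K\})$. Here all constraints are imposed at interior indices. The last two events are respectively increasing and decreasing in the unsorted points of the long segment, so Harris's inequality lets us multiply their bounds. With (A.2), the left side of (A.3) is at most a constant times
$$
\frac{n_i}{t^3}\cdot\frac{(1+z)t}{n_i}\cdot\frac{(1+z)t}{K}\cdot\min\left\{1,\frac{t^2}K\right\}\le\frac{(1+z)^2}{K^{3/2}}.
$$

For (a), given $L_i=t/K$, the event $S=L_i$ is the event $S\le t/K$. Take $z=0$ in (A.3) and integrate over positive $t\in KI$. Reflection and summation over $i$ give the other claims.

For (b), let $t=K\tau$. If $r\le\tau/2$, integrate (A.3) over $z\in[0,Kr]$. If $r>\tau/2$, apply both versions of (A.1) and Harris's inequality to the whole segment $[0,K+1]$. This gives $\mathbb P(S\le\tau)\lesssim\min\{1,K\tau^2\}^2\le(\sqrt K\tau)^3\lesssim(\sqrt Kr)^3$. ∎

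### A.2 Bounding the Advantage

**Coupling.** Let $p=q/s$, and define the nondecreasing maps
$$
T(u)=F_\nu(F_\mu^{-1}(u)),\qquad \tilde T(u)=F_\nu(F_\mu^{-1}(u)-).
$$
The points $F_\mu^{-1}(U_i)$ form a sorted sample from $\mu^K$. Its KS statistic $S'$ is at most $\tau$ if and only if $T(U_i)\ge a_i$ and $\tilde T(U_i)\le b_i$ for all $i$.

Both $|T(u)-u|$ and $|\tilde T(u)-u|$ are at most the $\nu$-mass of the closed interval between $F_\mu^{-1}(u)$ and $F_\nu^{-1}(u)$. Assumption 2 therefore gives
$$
\int_0^1\big(|T(u)-u|-\gamma\big)_+^p\,du\le w, \tag{A.4}
$$
and the same bound for $\tilde T$.

If exactly one of $S\le\tau$ and $S'\le\tau$ holds, then one of the events
$$
E_1=\{\exists i:\ S\le\tau,\ T(U_i)<a_i\},\qquad E_2=\{\exists i:\ S=L_i>\tau,\ T(U_i)\ge a_i\}
$$
occurs, or one of their two reflected versions does. The reflected versions use the map $u\mapsto1-\tilde T(1-u)$, which is also nondecreasing and satisfies (A.4). It thus suffices to bound $\mathbb P(E_1\cup E_2)$. Only indices with $a_i>0$ can witness these events.

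**Covering.** For each such index, let $a_i'=\sup\{u\in(0,1):T(u)<a_i\}$, with $\sup\emptyset=0$. Let $J_i$ be the closed interval between $a_i$ and $a_i'$, and let $\delta_i$ be its length. A witness $i$ of $E_1$ has $a_i\le U_i\le a_i'$, and a witness of $E_2$ has $a_i'\le U_i<a_i$. By monotonicity, $|T(u)-u|\ge|u-a_i|$ in the interior of $J_i$.

Fix $\rho\ge2\gamma$. We apply the Vitali selection to the intervals with $\delta_i>\rho$. That is, we repeatedly select a longest remaining interval $J_j$, assign to $j$ every remaining interval that meets it, including itself, and remove these intervals. The selected intervals $(J_j)_{j\in\mathcal J}$ are disjoint. Those assigned to $j$ lie in a common interval of length $3\delta_j$.

Each selected interval contributes at least $(\delta_j-\gamma)^{p+1}/(p+1)\ge(\delta_j/2)^{p+1}/(p+1)$ to (A.4). Hence
$$
\sum_{j\in\mathcal J}\delta_j^{p+1}\le\Delta^{p+1},\qquad \Delta=3w^{1/(p+1)}=3\xi/\sqrt K. \tag{A.5}
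$$

We distinguish three kinds of witness.

- A witness with $\delta_i\le\rho$ forces $|S-\tau|\le\rho$. By Lemma 7(a), this has probability $O(\sqrt K\rho)$.
- Suppose a witness $i$ of $E_1$ is assigned to $j$. Let $i_0$ be the least index assigned to $j$. Then $U_{i_0}\le U_i\le a_i'\le a_{i_0}+3\delta_j$, so $L_{i_0}\ge\tau-3\delta_j$. By Lemma 7(b), this has probability $O(\delta_j/\sqrt K+K^{3/2}\delta_j^3)$.
- At most $3K\delta_j+1$ indices are assigned to $j$. By Lemma 7(a), each witnesses $E_2$ with probability $O(\delta_j/\sqrt K)$. The total obeys the same bound as in the previous item, because $\sqrt K\delta_j^2$ is the geometric mean of its two terms.

Therefore
$$
\mathbb P(E_1\cup E_2)\lesssim\sqrt K\rho+K^{-1/2}\sum_{j\in\mathcal J}\delta_j+K^{3/2}\sum_{j\in\mathcal J}\delta_j^3. \tag{A.6}
$$

**Choice of $\rho$.** Since $|\mathcal J|\le K$, Hölder's inequality and (A.5) bound the middle term by $K^{-1/2}K^{p/(p+1)}\Delta=3K^{-1/(p+1)}\xi$.

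If $p\le2$ or $w=0$, take $\rho=2\gamma$. The last term is then at most $K^{3/2}\Delta^3=27\xi^3$. Otherwise, take $\rho=2\gamma+(3\xi)^\theta/\sqrt K$. Since $\delta_j>\rho$, the last term is at most
$$
(\sqrt K\Delta)^{p+1}(\sqrt K\rho)^{2-p}\le(3\xi)^{p+1+\theta(2-p)}=(3\xi)^\theta .
$$
As $\theta\le3$, in all cases
$$
\left|\mu^K(\mathrm{KS}\le\tau)-\mathbb P(S\le\tau)\right|\lesssim\Psi_p(K,w)+\sqrt K\gamma .
$$
The same inequality holds for $\nu$ in place of $\mu$, with $w=0$. The triangle inequality completes the proof. ∎

## B Proof of Theorem 4

We keep the notation of Appendix A. Implicit constants now depend only on $\lambda_0$ and $\lambda_1$, and $K$ is sufficiently large in terms of them.

Let $M=\{i:K/3\le i\le2K/3\}$. Let $A(\sigma,r)$ be the event that $L_i\le\sigma+r$ for $i\in M$, that $L_i\le\sigma$ for $i\notin M$, and that $L_i'\le\sigma$ for all $i$. Put $B(\sigma,r)=A(\sigma,r)\setminus A(\sigma,0)$.

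**Lemma 8.** If $\sqrt K\sigma\in[\lambda_0/2,\lambda_1]$ and $0<r\le K^{-1/2}$, then $\mathbb P(B(\sigma,r))\gtrsim\sqrt Kr$.

*Proof.* Let $f(r)=\mathbb P(A(\sigma,r))$. We first show that $f(0)\gtrsim1$ and $f(K^{-1/2})-f(0)\gtrsim1$. By compactness, it suffices to consider sequences along which $K\to\infty$ and $\sqrt K\sigma\to\lambda>0$.

The linear interpolation of the points $(i/K,\sqrt KL_i)$ converges weakly to a Brownian bridge. The bridge gives positive probability to every sup-norm ball centered at a continuous function that vanishes at $0$ and $1$. Take two balls of radius $\min\{\lambda,1\}/4$. Center one at zero, and the other at a tent function of height $\lambda+1/2$ supported on $[0.4,0.6]$. For large $K$, membership in the first implies $A(\sigma,0)$, and membership in the second implies $B(\sigma,K^{-1/2})$. This proves the two bounds.

The order statistics are uniform on a simplex, and the inequalities defining $A(\sigma,r)$ are linear in $(U,r)$. Hence $f$ is log-concave, and
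$$
f(r)-f(0)\ge f(0)\log\frac{f(r)}{f(0)}\ge\sqrt Kr\,f(0)\log\frac{f(K^{-1/2})}{f(0)}\gtrsim\sqrt Kr. \qquad ∎
$$

### B.1 Collapsing Intervals

Take $m$ closed intervals in $(0,1)$ of radius $r\le1/4$, with centers at least $4r$ apart. Let $T$ map each interval to its center and fix all other points.

Let $Q$ be continuous and piecewise linear on $[0,1]$, with slope $2C(4r)^{1/s-1}$ on the intervals and slope $8C$ elsewhere. If $s=1$, take $Q(u)=2Cu$ instead. Then
$$
Q(u')-Q(u)\ge2C(u'-u)^{1/s}\qquad(u<u').
$$
This is immediate if $s=1$. For $u'-u\le4r$, it follows from the smaller slope. For $u'-u>4r$, at least a quarter of $[u,u']$ lies outside the intervals, and it follows from the larger slope.

Let $\nu$ and $\mu$ be the laws of $Q(U)$ and $Q(T(U))$, where $U$ is uniform. Then $\nu$ satisfies Assumption 2 with $\gamma=0$. A mass of $2mr$ moves by at most $2C(4r)^{1/s}$, so
$$
W_q(\mu,\nu)\le(2C)^q\,m(4r)^{p+1}. \tag{B.1}
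$$

Let $Y$ be the image of the centers under $Q$. The moved mass is exactly the $2mr$ of $\nu$-mass closest to $Y$, and each point moves to a nearest point of $Y$. No coupling can place mass $2mr$ on $Y$ more cheaply. This proves the optimality claim of the theorem.

Under this coupling, the KS statistics are $S$ for $\nu$ and $S'$ for $\mu$, where $S'\le\tau$ if and only if $a_i\le T(U_i)\le b_i$ for all $i$. It remains to choose the intervals.

### B.2 Short Intervals

**Lemma 9.** If $0<\delta\le1/(4K)$, then some choice of at most $K$ intervals of radius $\delta$ gives $\mathrm{Adv}_\tau\gtrsim\sqrt K\delta$.

*Proof.* Choose $e$ with $|e|\le1/(2K)$ such that $a_i+e\in\tau+\mathbb Z/K$ for all $i$. The open interval of radius $1/(2K)$ around $a_i$ contains no other $a_j$, and contains no $b_j$ except possibly $a_i+e$.

If $e\ge0$, use the centers $a_i$ for $i\in M$. Within each interval, any lower cutoff is at most the center, and any upper cutoff is at least the center. Hence $T$ preserves every satisfied constraint. On $B(\tau,\delta)$ we have $S>\tau$, and $T$ repairs every violated constraint. Thus $2\mathrm{Adv}_\tau\ge\mathbb P(B(\tau,\delta))$. In this case the test rejects less often under $\mu$, an instance of the bias noted by Massey [11].

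If $e<0$, use the centers $a_i-\min\{|e|,\delta\}/2$ for $i\in M$. Each lies strictly between $a_i+e$ and $a_i$, so $T$ repairs no violated constraint. On $B(\tau-\delta/2,\delta/2)$ we have $S\le\tau$, and some $i\in M$ has $a_i\le U_i<a_i+\delta/2$. For this index, $T(U_i)<a_i$. Thus $2\mathrm{Adv}_\tau\ge\mathbb P(B(\tau-\delta/2,\delta/2))$.

Lemma 8 completes both cases. ∎

### B.3 Long Intervals

Put $\kappa=\min\{1/12,\lambda_0/2\}$.

**Lemma 10.** There is a constant $d_0$ with the following property. If $d_0/K\le\delta\le\kappa/\sqrt K$ and $m$ is an integer with $1\le m\le1/(K\delta^2)$, then some choice of at most $m$ intervals of radius $3\delta$ gives $\mathrm{Adv}_\tau\gtrsim m(\sqrt K\delta)^3$.

*Proof.* Let $d=K\delta$ and $\ell=\lceil\varepsilon d^2\rceil$, where $\varepsilon\le1/24$ is a small constant chosen below and $d_0\ge12/\varepsilon$. Then $12d\le\ell\le2\varepsilon d^2\le K/12$. For $i\in M$, let $j(i)$ be the least multiple of $\ell$ greater than $i$. Note that $j(i)\le3K/4$.

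On $B=B(\tau-\delta,\delta)$, we have $S=L_i\in(\tau-\delta,\tau]$ for an almost surely unique $i\in M$. Call an outcome in $B$ *bad* if $L_{j(i)}<L_i-\delta$.

*Bad outcomes are rare.* Fix $i\in M$, and put $j=j(i)$ and $k=j-i\le\ell$. Condition on $L_i=t/K\in(\tau-\delta,\tau]$, and define $R$ using this $t$, which has order $\sqrt K$. Then $R_i=0$. A bad outcome with maximizer $i$ has $R_j>d$ and $R_1,\dots,R_K\ge0$.

Apply (A.1) to the conditionally independent segments $[0,i]$, $[i,j]$, and $[j,K+1]$. Given a value $R_j>d$, the probability of staying nonnegative is at most a constant times
$$
\frac1{\sqrt K}\cdot\frac{R_j}{k}\cdot\frac{R_j}{\sqrt K}=\frac{R_j^2}{kK}\le\frac{R_j^4}{kKd^2}.
$$
With $n=K-i$, we have $R_j=(n+t)V-k$, where $V\sim\mathrm{Beta}(k,n+1-k)$. This variable has a log-concave density, mean $k(t-1)/(n+1)=O(\sqrt k)$, and variance $O(k)$. Hence $\mathbb ER_j^4\lesssim k^2$, and the conditional probability of a bad outcome with maximizer $i$ is $O(\varepsilon/K)$.

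By (A.2), the density of $L_i$ on $(\tau-\delta,\tau]$ is $O(\sqrt K)$. Summing over $i$, bad outcomes have probability $O(\varepsilon\sqrt K\delta)$, with a constant independent of $\varepsilon$. By Lemma 8, we can fix $\varepsilon$ so that the other outcomes in $B$ have probability $\gtrsim\sqrt K\delta$.

*Choice of the intervals.* Partition these other outcomes by the value of $j(i)$. There are at most $K/\ell$ classes, and $m\le K/\ell$. Select the $m$ most probable classes, or all of them if there are fewer. Their total probability is
$$
\gtrsim\frac{m\ell}{K}\sqrt K\delta\gtrsim m(\sqrt K\delta)^3 .
$$
For each selected $j$, collapse the interval with center $a_j-\delta$ and radius $3\delta$. The centers are at least $\ell/K\ge12\delta$ apart, as required. On the class of $j$, we have $S\le\tau$ and $a_j\le U_j<a_j+2\delta$, so $T(U_j)<a_j$. Therefore
$$
\mathbb P(S\le\tau<S')\gtrsim m(\sqrt K\delta)^3. \tag{B.2}
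$$

*The opposite effect.* Suppose $S'\le\tau<S$. Then $T$ repairs the constraint at which $S$ is attained. Its cutoff therefore lies in a collapsed interval, and $S\le\tau+3\delta$. There are $O(md)$ such cutoffs. By Lemma 7(a),
$$
\mathbb P(S'\le\tau<S)\lesssim \frac{md\,\delta}{\sqrt K}=\frac{m(\sqrt K\delta)^3}{d}.
$$
If $d_0$ is large enough, this is at most half the lower bound in (B.2). ∎

### B.4 Choice of Parameters

By decreasing $w$ if necessary, we may assume $\xi\le1$. Write $\psi_1=K^{-1/(p+1)}\xi$ and $\psi_2=\xi^\theta$. It suffices to achieve an advantage $\gtrsim\max\{\psi_1,\psi_2\}$.

Apply Lemma 9 with $\delta=\frac14\min\{(w/K)^{1/(p+1)},1/K\}$. By (B.1), the budget is respected, and
$$
\mathrm{Adv}_\tau\gtrsim\min\{\psi_1,K^{-1/2}\}. \tag{B.3}
$$
The inequality $\psi_1\ge K^{-1/2}$ is equivalent to $\xi\ge K^{-(p-1)/(2p+2)}$. Since $(\theta-1)(p-1)\le2$, it implies $\psi_2\ge\psi_1$. For $p>2$ we have $(\theta-1)(p-1)=2$, and the converse also holds. Thus (B.3) settles the case $\psi_2<\psi_1$. Assume from now on that $\psi_2\ge\psi_1$.

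If $p\le2$, then $\xi^2\ge K^{-1/(p+1)}\ge K^{-1/2}$. Take $m=1$ and $\delta=\kappa\xi/\sqrt K$. Then $K\delta\ge\kappa K^{1/4}\ge d_0$ and $(12\delta)^{p+1}\le w$. Lemma 10 gives $\mathrm{Adv}_\tau\gtrsim\xi^3=\psi_2$.

If $p>2$, take $m=\lfloor\psi_2^{-2}\rfloor$ and $\delta=\kappa\psi_2/\sqrt K$. Then $1\le m\le1/(K\delta^2)$ and
$$
m(12\delta)^{p+1}\le\psi_2^{\,p-1}K^{-(p+1)/2}=w .
$$
If $K\delta\ge d_0$, Lemma 10 gives $\mathrm{Adv}_\tau\gtrsim m\psi_2^3\gtrsim\psi_2$. Otherwise $\psi_2\lesssim K^{-1/2}\le\psi_1$, and (B.3) suffices. ∎

## C Proof of Theorem 5

**Part 1.** Let $\zeta=\min\{\alpha_+-\alpha,\alpha-\alpha_-\}$. Divide $[0,1]$ into $H=\lfloor\beta^2\zeta^2N\rfloor$ equal cells. Suppose cell $b$ contains $n_b$ records, of which $n_b^+$ are positive.

Within each cell, spread the mass $\min\{n_b,n_b^+/\beta\}/N$ evenly over the positive records. Spread the rest of the cell's mass $n_b/N$ evenly over the negative records. Every weight is at most $1/(\beta N)\le1/K$, and the total positive mass is
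$$
\hat\alpha_+=\frac1N\sum_b\min\{n_b,n_b^+/\beta\}.
$$
Given the features, $n_b^+$ has mean $\sum_{i\in b}\eta(x_i)$ and standard deviation at most $\sqrt{n_b}/2$. The conditional mean of the $b$-th summand is therefore at least
$$
\sum_{i\in b}\min\{1,\eta(x_i)/\beta\}-\frac{\sqrt{n_b}}{2\beta}.
$$
Since $\sum_b\sqrt{n_b}\le\sqrt{HN}$, we get $\mathbb E\hat\alpha_+\ge\alpha_+-\zeta/2$. Changing one record changes $\hat\alpha_+$ by at most $2/(\beta N)$. McDiarmid's inequality gives $\hat\alpha_+\ge\alpha$ with probability $1-e^{-\Omega(N)}$.

Exchanging the labels gives a second weighting whose positive mass is at most $\alpha$, with the same probability guarantee. A convex combination of the two is admissible and has the same cell masses as $\nu$. Hence every admissible minimizer has $W_2(\mu,\nu)\le H^{-2}=O(N^{-2})$.

Next, let $\Lambda\ge1$ bound the density, and cover $[0,1]$ by consecutive intervals of length $h=(\log N)/N$. By the Chernoff bound, with probability $1-O(N^{-3})$, each contains at most $6\Lambda\log N$ records. On this event, $\nu([x-\epsilon,x+\epsilon])\le12\Lambda(\epsilon+h)$. So Assumption 2 holds with $s=1$, $C=1/(12\Lambda)$, and $\gamma=12\Lambda h$. Theorem 3 with $q=2$ yields
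$$
\sup_\tau\mathrm{Adv}_\tau\lesssim K^{1/6}N^{-2/3}+K^{3/2}N^{-2}+\frac{\sqrt K\log N}{N}\lesssim\frac{\log N}{\sqrt N}.
$$

**Part 2.** By exchanging the labels, we may assume $\alpha=\alpha_++4\zeta$ with $\zeta>0$. For the set $G=\{\eta>\beta\}$, we have
$$
\mathbb P(x\in G)+\beta^{-1}\mathbb P(x\notin G,\ y=1)=\alpha_+ .
$$
Approximate $G$ by a union of finitely many disjoint intervals, say at most $m\ge1$ of them, so that the left side increases by at most $\zeta$. Denote this union by $G'$. By Hoeffding's inequality, with probability $1-e^{-\Omega(N)}$,
$$
\nu(G')+K^{-1}\#\{i:x_i\notin G',\ y_i=1\}\le\alpha_++2\zeta .
$$
Every admissible $\mu$ satisfies $\alpha\le\mu(G')+K^{-1}\#\{i:x_i\notin G',\ y_i=1\}$. Thus $\mu(G')-\nu(G')\ge2\zeta$, and so $\sup|F_\mu-F_\nu|\ge\zeta/m$. With $\tau=\zeta/(2m)$, the Dvoretzky–Kiefer–Wolfowitz inequality shows that the test errs with probability $e^{-\Omega(N)}$ under both $\mu^K$ and $\nu^K$.

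**Part 3.** The endpoints $\alpha_\pm$ are continuous in $\beta$. Choose $\beta'\in(\beta,1)$ whose interval still contains $\alpha$. Then some convex combination $\eta'$ of the functions $1-\min\{1,(1-\eta)/\beta'\}$ and $\min\{1,\eta/\beta'\}$ has mean $\alpha$. Since $\eta'$ lies between these functions, $\beta'\eta'\le\eta$ and $\beta'(1-\eta')\le1-\eta$.

Mark the records independently. Mark record $i$ with probability $\beta'\eta'(x_i)/\eta(x_i)$ if $y_i=1$, and with probability $\beta'(1-\eta'(x_i))/(1-\eta(x_i))$ if $y_i=0$. Given all features, the marks are independent $\mathrm{Bernoulli}(\beta')$ variables. Given the marks as well, the marked decisions are independent $\mathrm{Bernoulli}(\eta'(x_i))$ variables.

With probability $1-e^{-\Omega(N)}$, at least $K$ records are marked. In that case, publish a uniformly chosen $K$-subset of them; otherwise, publish any $K$ records. Conditionally on the first case, the features, the published indices, and the published decisions have exactly the joint law of honest disclosure under $\eta'$. The total variation distance between the two views is therefore $e^{-\Omega(N)}$, which bounds the advantage of every detector. ∎
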